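# A NEARLY OPTIMAL STOPPING RULE FOR PROBABLY APPROXIMATELY CORRECT SELECTION UNDER ARBITRARY SAMPLING RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Envelope Procedure of Ma and Henderson gives a probably approximately correct (PAC) selection among $k$ systems whatever sampling rule is used. It pays for this freedom with a multiplicity correction over all $k$ systems, and it over-delivers. We determine how early a rule with this freedom can stop. To every possible data set we attach an index, computed from a one-dimensional optimal stopping problem. We prove that the worst-case error of every symmetric, monotone stopping rule, over all means and all sampling rules, equals the largest index at which it stops, up to a factor that is polylogarithmic in $k$ and the error level and polynomial in the number of permitted sample sizes. Hence a single rule is valid at level $\alpha$ and stops, on every sample path, no later than any such rule that is valid at level $\alpha$ divided by this factor. A factor of order $\log k$ is unavoidable. Under equal allocation in two standard configurations, the new rule reduces the sample size per system from order $\log k$ to $O(\sqrt{\log k})$ and $O(\log\log k)$.

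## 1 INTRODUCTION

A sequential procedure for selecting the best of several simulated systems must decide where to sample and when to stop. In Ranking and Selection (R&S) the two decisions are usually designed together, and the guarantee is lost if the allocation is changed. The Envelope Procedure (EP) of Ma and Henderson (2017) separates them. Its stopping rule gives a PAC guarantee under any sampling rule, including Bayesian and heuristic ones. The cost was visible in their experiments: with a target of 0.95, the estimated PAC was 1.000 in every configuration. They left open how far the stopping condition can be tightened.

The bandit literature has other stopping rules of this kind. They include LUCB (Kalyanakrishnan et al. 2012), LUCB++ (Simchowitz, Jamieson, and Recht 2017) and generalized likelihood ratio (GLR) rules (Garivier and Kaufmann 2016, 2021; Kaufmann and Koolen 2021). Each charges the selected system for a union bound over about $k$ systems; see de Heide (2026). GLR rules are first-order optimal as $\alpha\to0$ with $k$ fixed, a limit in which that charge is invisible. Sharper dependence on $k$ is known for procedures that prescribe their own sampling (Even-Dar, Mannor, and Mansour 2002; Frazier 2014; Hassidim, Kupfer, and Singer 2020; Aronow, Kallus, and Lopatto 2026). Those results do not say when one may stop under a given allocation.

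For fixed sample sizes, it is known that the right correction depends on the data. Gutmann and Maymin (1987) and Hung and Fithian (2019) verify a clear winner with no correction. Andrews, Kitagawa, and McCloskey (2024), Zrnic and Fithian (2024) and the preprint arXiv:2612.38403 adapt inference on a winner to its close competitors. Adaptive sampling changes the problem, because a sampling rule can search for a lucky inferior system and then stop sampling it. The full union bound is therefore needed for some data sets, and no correction for others.

In this paper we find the right correction for every data set. We define an index $\Pi$ and show that every symmetric, monotone stopping rule $C$ satisfies

$$\frac{\Pi(C)}{12}\ \le\ \operatorname{err}(C)\ \le\ 14000\,d^4\,\Pi(C)\log^5\frac{kd}{\Pi(C)} .$$

Here $\operatorname{err}(C)$ is the worst-case error over all means and sampling rules, $\Pi(C)$ is the largest index at which $C$ stops, and $d$ is the number of sample sizes at which a system may be examined. Stopping when the index is small is thus nearly optimal for all configurations and all sampling rules at once. On the usual scale of thresholds, $\log(1/\alpha)$, the distance from optimality falls from $\log k$ to $O(\log d+\log\log(k/\alpha))$, and a $\log\log k$ term cannot be removed. We know of no earlier characterization of this kind. The constants in the upper bound are crude, so the result is structural and is not yet a practical calibration.

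The problem is formulated in § 2. In § 3 we define the procedure (§ 3.1), prove its validity (§ 3.2) and optimality (§ 3.3), and discuss its cutoff and computation (§ 3.4). Sample sizes in standard configurations are compared in § 4, and § 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ systems with independent outputs, and those of System $j$ are i.i.d. $\mathcal N(\mu_j,1)$. We write the mean of the first $n$ outputs as $\bar X_j(n)=\mu_j+W_j(n)/n$, where the $W_j$ are independent standard Brownian motions. In the analysis, System $k$ has the largest mean. Given $\delta\ge0$, put $\theta=\mu_k-\delta$ and call System $j$ *bad* if $\mu_j<\theta$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

Sample sizes are taken from a set of *looks* $t_1<\dots<t_d$. With $t_0=0$, we assume

$$t_a-t_{a-1}\ge t_a/d,\qquad a=1,\dots,d. \tag{1}$$

This allows every sample size $1,\dots,N$, with $d=N$. It also allows geometric batches, with $d=O(\log N)$. Known unequal variances are covered by reading "sample size" as the number of outputs divided by $\sigma_j^2$, provided each look corresponds to a whole number of outputs.

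In each iteration a *sampling rule* chooses one system and raises its sample size to some later look. The choice may depend on all outputs seen so far and on independent randomization. A batch spread over several systems counts as several iterations. Once every system has been sampled, the *state* is $s=(n_j,x_j)_{j\le k}$, the list of current sample sizes and sample means.

A *stopping rule* $C$ consists of measurable sets of states $C_1,\dots,C_k$. It *certifies* System $i$ when $s\in C_i$. Its worst-case error is

$$\operatorname{err}(C)=\sup\ \mathbb P(\text{a bad system is certified at some iteration}),$$

where the supremum is over all means and all sampling rules.

We call $C$ *symmetric* if relabeling the systems relabels the sets $C_i$ in the same way. We call it *monotone* if a state in $C_i$ remains there when $x_i$ is raised or any other $x_j$ is lowered. The EP, LUCB, LUCB++ and GLR rules have both properties. Some such restriction is needed to compare rules state by state, since otherwise any one state could be added to a rule at no cost.

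## 3 THE INDEX PROCEDURE

We first describe the Index Procedure (IP). We then show that a small index is sufficient for stopping, and that it is necessary.

### 3.1 The Procedure

Fix a state $s$, a system $i$ and a number $m$. A *probe* is a fictitious system with mean $m$ and sample means $Y(t)=m+W(t)/t$, where $W$ is a standard Brownian motion with filtration $(\mathcal F_t)$. Throughout, $\rho$ denotes a stopping time of $W$ with values in the set of looks. Probabilities involving the probe treat $s$ as fixed.

The rank of a value $y$ at look $t$ is

$$R(t,y)=1+\#\{j\ne i:\ n_j=t,\ x_j\ge y\}.$$

Define

$$G_i(m)=\sup_\rho\ \frac{\mathbb P\big(\rho=n_i,\ Y(n_i)\ge x_i\big)}{\mathbb E\big[1/R(\rho,Y(\rho))\big]},\qquad \Psi_i(m)=\max_{j\ne i}\Phi\big(\sqrt{n_j}\,(x_j-m-\delta)\big). \tag{2}$$

The *index* of System $i$ is

$$\Pi_i(s)=\sup_m\ \min\{1,G_i(m)\}\,\Psi_i(m).$$

For $\alpha\in(0,1/2]$, let $\Lambda=A\,d^4\log^5(kd/\alpha)$. Here $A\ge1$ is an absolute constant satisfying $14000(7+\log A)^5\le A$.

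**Index Procedure**

1. **Setup.** Choose the looks and let $c=\alpha/\Lambda$.
2. **Initialization.** Bring every system to the first look.
3. **Stopping Rule.** If $\Pi_i(s)\le c$ for some $i$, go to Step 5.
4. **Sampling.** Perform an iteration of any sampling rule, update $s$, and go to Step 3.
5. **Termination.** Select a system $i$ with $\Pi_i(s)\le c$.

The index measures how easily the state could be forged. Imagine an adversary with many bad systems of mean $m$ and one system of mean just above $m+\delta$. It runs the bad systems according to $\rho$, hoping that one matches the record $(n_i,x_i)$. Each failed attempt must pass for one of the other systems in $s$, and an attempt ending at $(t,y)$ has only $R(t,y)-1$ such places available. The denominator in (2) measures how quickly these places are used up. Finally, $\Psi_i(m)$ is the chance that the best system can also be hidden. The ratio in (2) has the form of the index of Gittins (1979).

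Let $p_i(m)=\bar\Phi(\sqrt{n_i}(x_i-m))$. Taking $\rho\equiv n_i$ for the lower bound, and using $1\le R\le k$, gives

$$p_i(m)\le G_i(m)\le k\,p_i(m). \tag{3}$$

Thus $G_i/p_i$ is an effective number of systems. It tends to 1 as the other sample means decrease to $-\infty$. At the other extreme, suppose all other systems are at a look $t>n_i$ with $x_j\ge m+\sqrt{2\log k/t}$. Continuing unsuccessful probes to $t$ gives $G_i\ge p_i/(p_i+2/k)$, which is the full union bound up to a constant.

The rule $\{\Pi_i\le c\}$ is symmetric and monotone. It is measurable because $\Pi_i$ is a supremum of functions continuous in the sample means.

### 3.2 Probabilistic Guarantee

**Theorem 1** *For every $c\in(0,1]$, the rule that certifies $i$ when $\Pi_i(s)\le c$ has worst-case error at most $14000\,d^4c\log^5(kd/c)$. In particular, the IP selects a bad system with probability at most $\alpha$. The rule certifies some system whenever all systems are at a common look $n$ with*

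$$\delta\sqrt n\ \ge\ \sqrt{2\log(k/c)}+\sqrt{2\log(1/c)}. \tag{4}$$

*Hence, if $t_d$ satisfies (4), the IP terminates and provides a PAC selection.*

The difficulty is that the sampling rule itself shapes the function $R$. We let a system raise an alarm when its conditional chance of reaching a given record first attains a fixed level, as in stochastic curtailment (Lan, Simon, and Halperin 1982). We then show that a small index forces the number of alarms to be polylogarithmic. A union bound over the alarms replaces the union bound over the systems.

In the next three lemmas, $q\in(0,1/4)$, $\ell=\log(kd/q)$ and $z=\sqrt{2\ell}$. Thus $\ell>2$, $z>2$ and $\bar\Phi(z)\le q/(kd)$. For a look $n$ and a number $w$, define

$$h(t)=\mathbb P(W(n)\ge w\mid\mathcal F_t),\qquad T=\inf\{t\in[0,n]:\ h(t)\ge4q\},$$

with $\inf\emptyset=\infty$. We call $T$ the *alarm time*. The martingale $h$ is almost surely continuous on $[0,n]$ and ends at $\mathbf 1\{W(n)\ge w\}$. So if $h(0)<4q$, then almost surely

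$$h(T)=4q\ \text{ on }\{T<\infty\},\qquad\text{and}\qquad W(n)\ge w\ \Rightarrow\ T<n. \tag{5}$$

**Lemma 1** *Suppose that $G_i(m)\le q$, $n=n_i$ and $w\le n(x_i-m)\le w+\sqrt{n/d}/(2z)$. Then $h(0)<4q$, and*

$$\mathbb P(T\le\rho)\ \le\ \mathbb E\big[1/R(\rho,Y(\rho))\big]+\frac1{2k}\qquad\text{for every }\rho. \tag{6}$$

*Proof.* For $u\le z$, the standard normal density at $u$ is at most $e^{1/2+1/32}<2$ times its value at $u+1/(2z)$. Hence $\bar\Phi(a)\le2\bar\Phi(a+1/(2z))+\bar\Phi(z)$ for every $a$.

Let $t'$ be the look preceding $n$, or 0 if there is none. By (1), $n-t'\ge n/d$. Conditioning on $\mathcal F_{t'}$, we obtain for every $E\in\mathcal F_{t'}$

$$\mathbb P(E,\ W(n)\ge w)\ \le\ 2\,\mathbb P(E,\ Y(n)\ge x_i)+q/k. \tag{7}$$

Taking $E$ to be the whole space and using (3) gives $h(0)\le2q+q/k<4q$.

Given $\rho$, let $\rho'=n$ if $T\le\rho$, and $\rho'=\rho$ otherwise. Since $T$ is either at most $n$ or infinite, $\rho'$ is a stopping time. Apply (7) to $E=\{\rho'\ge n\}\in\mathcal F_{t'}$.

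On $\{W(n)\ge w\}$, the events $E$, $\{\rho'=n\}$ and $\{T\le\rho\}$ coincide, by (5). The left side of (7) therefore equals $4q\,\mathbb P(T\le\rho)$, by optional stopping. Also $Y(n)\ge x_i$ implies $W(n)\ge w$, so

$$\mathbb P(E,\ Y(n)\ge x_i)=\mathbb P(\rho'=n,\ Y(n)\ge x_i)\le q\,\mathbb E\big[1/R(\rho',Y(\rho'))\big].$$

The last expectation is at most $\mathbb P(T\le\rho)+\mathbb E[1/R(\rho,Y(\rho))]$. Substituting in (7) and rearranging gives (6). □

In Lemmas 2 and 3 we condition on the whole path $W_k$ and on the randomization of the sampling rule. The other paths remain independent Brownian motions. Let $T_j$ be the alarm time computed from $W_j$. System $j$ *raises an alarm* in the first iteration after which $n_j\ge T_j$.

**Lemma 2** *Fix $(n,m,w)$, and let $J$ be the set of bad systems with $\mu_j\ge m$. With probability at least $1-q$, the following holds at every iteration. If the current state satisfies (6) for some $i$, then at most $H=21d\ell^2$ systems in $J$ have raised an alarm.*

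*Proof.* We first replace $1/R$ by a member of a finite family. Let $B=\lceil\log_2k\rceil+1$ and $Q=2kdB$. Let $\mathcal H$ consist of the functions

$$f(t,y)=\max_{0\le b<B}2^{-b}\,\mathbf 1\{y>v_{t,b}\},$$

where each $v_{t,b}$ is a quantile of $Y(t)$ of order $0,1/Q,\dots,1$, the extreme ones being $\pm\infty$. Since $B\le1.5\ell$ and $Q+1\le e^{2\ell}$, we have $\log|\mathcal H|\le3d\ell^2$.

Consider a state satisfying (6). Let $u_{t,b}$ be the $2^b$-th largest of the values $x_j$ with $j\ne i$ and $n_j=t$, or $-\infty$ if there are too few. Then $R(t,y)\le2^b$ exactly when $y>u_{t,b}$. Round each $u_{t,b}$ up to the nearest permitted quantile $v_{t,b}$, and let $f\in\mathcal H$ be the resulting function.

The probability that $Y(t)\in(u_{t,b},v_{t,b}]$ for some $(t,b)$ is at most $dB/Q=1/(2k)$. Outside this event, $1/R(t,Y(t))\le2f(t,Y(t))$ at every look. So (6) gives

$$\mathbb P(T\le\rho)\le2\,\mathbb E f(\rho,Y(\rho))+1/k\qquad\text{for every }\rho. \tag{8}$$

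Fewer than $2^b$ systems $j\ne i$ at look $t$ have $x_j>u_{t,b}$. Therefore

$$\sum_{j=1}^k f(n_j,x_j)\le1+dB. \tag{9}$$

Now fix any $f\in\mathcal H$ satisfying (8), which is a nonrandom property of $f$. At each look put

$$Z(t)=(5/4)^{\mathbf 1\{T\le t\}}e^{-f(t,Y(t))}\ \le\ 1+\tfrac14\mathbf 1\{T\le t\}-\tfrac12f(t,Y(t)).$$

By (8), $\mathbb EZ(\rho)\le1+1/(4k)$ for every $\rho$. Let $V$ be the Snell envelope of $Z$ over the looks, and set $V(0)=\mathbb EV(t_1)=\sup_\rho\mathbb EZ(\rho)$. Then $V$ is a nonnegative supermartingale that dominates $Z$.

Let $V_j$ be the copy of $V$ driven by $W_j$. Each iteration advances at most one factor of $\prod_{j\in J}V_j(n_j)$, to a look chosen from past information. The product is therefore a supermartingale in the iteration number, with initial value at most $e^{1/4}$.

A nonnegative supermartingale ever exceeds $x$ times its initial value with probability at most $1/x$ (Ville 1939). So with probability at least $1-q$, the product never exceeds $e^{1/4}|\mathcal H|/q$ for any of these $f$.

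On that event, take a state satisfying (6) and the function $f$ built from it. Let $M$ be the number of alarms so far in $J$. For $j\in J$ we have $m+W_j(n_j)/n_j\le x_j$, and $f$ is nondecreasing in $y$. By (9), the product is at least $(5/4)^Me^{-1-dB}$. Hence

$$M\log(5/4)\le\tfrac54+dB+\log|\mathcal H|+\log(1/q)\le4.6\,d\ell^2,$$

and $M\le H$. □

**Lemma 3** *The probability that, at some iteration, some bad system $i$ has $G_i(m)\le q$ for all $m\le\theta$ is at most $7000\,d^3\ell^4q$.*

*Proof.* Except with probability at most $kd\,\bar\Phi(z)\le q$, every bad system has $W_j(t)\le z\sqrt t$ at every look. Suppose that this holds and that the event in the lemma occurs, and let $n=n_i$. By (3), $p_i(\theta)\le q<1/2$, so $x_i>\theta$. Thus

$$0<\theta-\mu_i<x_i-\mu_i=W_i(n)/n\le z/\sqrt n.$$

Let $\omega=1/(4z\sqrt{dn})$. Round $\mu_i$ down to a point $m\in\theta+\omega\mathbb Z$, and round $W_i(n)$ down to a point $w\in n\omega\mathbb Z$. Given $n$, each of $m$ and $w$ has at most $8\ell\sqrt d+1\le9\ell\sqrt d$ possible values. So $(n,m,w)$ belongs to a nonrandom set of at most $81d^2\ell^2$ triples.

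We have $m\le\theta$ and $w\le n(x_i-m)\le w+2n\omega$, where $2n\omega=\sqrt{n/d}/(2z)$. Lemma 1 then gives $h(0)<4q$ and (6). Moreover $i\in J$ and $W_i(n)\ge w$, so System $i$ has raised an alarm. Unless the exceptional event of Lemma 2 occurs for this triple, $i$ is among the first $H$ systems in $J$ to do so.

Fix a triple with $h(0)<4q$. For $j\in J$, let $E_j$ be the event that $j$ raises one of the first $H$ alarms in $J$. All decisions up to and including the one that takes $n_j$ to or beyond $T_j$ use $W_j$ only before time $T_j$. Hence $E_j$ is determined by the other paths and by $W_j$ stopped at $T_j$. By (5),

$$\sum_{j\in J}\mathbb P(E_j,\ W_j(n)\ge w)=4q\sum_{j\in J}\mathbb P(E_j)\le4qH.$$

The probability in the lemma is therefore at most $q+81d^2\ell^2(q+4qH)\le7000\,d^3\ell^4q$. □

*Proof of Theorem 1.* The bound exceeds 1 if $c\ge1/4$, so assume $c<1/4$. Put $L=\log(kd/c)$ and $a=7000\,d^3L^4c$. Let $U$ be the minimum of $\Phi(W_k(t)/\sqrt t)$ over the looks. Then $\mathbb P(U\le u)\le du$.

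If $i$ is bad, then $i\ne k$, and $\Psi_i(m)\ge U$ for all $m\le\theta$. So $\Pi_i(s)\le c$ implies $\min\{1,G_i(m)\}\le c/U$ for all $m\le\theta$.

Condition on $W_k$. If $c/U<1/4$, Lemma 3 with $q=c/U$ bounds the probability of error by $a/U$, because $\ell\le L$. Otherwise $a/U\ge1$. The unconditional error is thus at most

$$\mathbb E\min\{1,a/U\}\le\int_0^1\min\{1,da/y\}\,dy\le da(1+L)\le14000\,d^4cL^5.$$

For $c=\alpha/\Lambda$ we have $L\le(7+\log A)\log(kd/\alpha)$, so the bound is at most $\alpha$.

Finally, suppose that all systems are at a look $n$ satisfying (4), and let $i$ have the largest sample mean. If $\sqrt n(x_i-m)\ge\sqrt{2\log(k/c)}$, then $G_i(m)\le c$ by (3). Otherwise $\Psi_i(m)\le\bar\Phi(\sqrt{2\log(1/c)})\le c$. Hence $\Pi_i(s)\le c$. □

### 3.3 The Least Favorable Sampling Rule

We now show that the forgery described in § 3.1 can be carried out.

**Theorem 2** *If $C$ is symmetric and monotone and $s\in C_i$, then $\operatorname{err}(C)\ge\Pi_i(s)/12$.*

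We use the inequality of Simes (1986). If $U_1,\dots,U_r$ are independent and $\mathbb P(U_l\le u)\le u$ for all $u\ge0$, then their order statistics satisfy $\mathbb P(U_{(l)}\le l\beta/r\text{ for some }l)\le\beta$.

*Proof.* Fix $m$, $\rho$ and $j\ne i$. Say that a probe *succeeds* if $\rho=n_i$ and $Y(n_i)\ge x_i$. Let $p$ be the probability of success and let $\gamma=\mathbb E[1/R(\rho,Y(\rho))]\ge1/k$. Put

$$K=\left\lceil\frac1{6\max\{p,\gamma\}}\right\rceil\le k-1.$$

Call the $k-2$ pairs $(n_l,x_l)$ with $l\notin\{i,j\}$ *slots*. A stopped probe *fits* slot $l$ if $\rho=n_l$ and $Y(\rho)\le x_l$. Let $D$ be the number of slots that it fits. Then $D+1\ge R(\rho,Y(\rho))/2$, so $\mathbb E[1/(D+1)]\le2\gamma$. Markov's inequality gives $\mathbb P(2\gamma(D+1)\le u)\le u$.

Take $K-1$ independent probes. By Simes's inequality, $D_{(l)}\ge l$ for every $l$ with probability at least $1-2\gamma(K-1)$. In that case the probes can be placed in distinct slots that they fit, greedily in increasing order of $D$.

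Now take $K$ independent probes. Let $E$ be the event that exactly one succeeds and that the others can be placed in this way. Then

$$\mathbb P(E)\ge Kp\,\big[1-(K-1)(p+2\gamma)\big]\ge\frac{Kp}2\ge\frac{\min\{1,p/\gamma\}}{12}.$$

For small $\varepsilon>0$, consider the configuration with $K$ systems of mean $m$, one of mean $m+\delta+\varepsilon$, and $k-1-K$ of mean $-1/\varepsilon$. The systems of mean $m$ are bad. Use the following sampling rule.

1. Run each system of mean $m$ until its own copy of $\rho$. If $\rho$ depends on the path between observations, fill that in with independent Brownian bridges.
2. If $E$ occurs, place the unsuccessful systems in slots. Assign the $k-1-K$ unused slots to the systems of mean $-1/\varepsilon$, and sample each to the size of its slot.
3. Sample the best system to size $n_j$ in a single iteration.

As $\varepsilon\to0$, the systems of mean $-1/\varepsilon$ fit their slots with probability tending to 1. The best system has sample mean at most $x_j$ with probability tending to $\Phi(\sqrt{n_j}(x_j-m-\delta))$, independently of the rest. When all these events occur, symmetry and monotonicity force $C$ to certify the successful bad system. Hence

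$$\operatorname{err}(C)\ge\tfrac1{12}\min\{1,p/\gamma\}\,\Phi\big(\sqrt{n_j}(x_j-m-\delta)\big).$$

Take the supremum over $\rho$, $j$ and $m$. □

In this construction no state exists until the last iteration. The bound therefore also holds if only the first iteration with a certification counts toward the error.

Together, Theorems 1 and 2 give the main result. For a nonempty rule, write $\Pi(C)=\sup\{\Pi_i(s): i\le k,\ s\in C_i\}$.

**Theorem 3** *Every nonempty, symmetric, monotone stopping rule $C$ satisfies*

$$\frac{\Pi(C)}{12}\le\operatorname{err}(C)\le14000\,d^4\,\Pi(C)\log^5\frac{kd}{\Pi(C)}.$$

*If $\operatorname{err}(C)\le\alpha/(12\Lambda)$, then the IP at level $\alpha$ certifies a system whenever $C$ certifies it. In particular, under every sampling rule, in every configuration and on every sample path, the IP stops no later than $C$.*

*Proof.* The lower bound is Theorem 2. The upper bound follows from Theorem 1, since $C_i\subseteq\{\Pi_i\le\Pi(C)\}$. If $\operatorname{err}(C)\le\alpha/(12\Lambda)$, the lower bound gives $\Pi(C)\le\alpha/\Lambda$, which is the cutoff of the IP. □

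### 3.4 On the Cutoff and on Computing the Index

#### 3.4.1 Necessity of a Logarithmic Factor

The factor $12\Lambda$ in Theorem 3 cannot be replaced by a constant, for the IP or for any other rule. Let $S_k=\sum_{r=2}^k1/r$, so that $S_k\sim\log k$.

**Proposition 1** *For all $k\ge2$, $\delta>0$ and $\alpha\in(0,1/2]$, there are three looks for which no rule with worst-case error at most $\alpha$ contains every symmetric, monotone rule with worst-case error at most $3\alpha/S_k$.*

*Proof.* Take the looks $t,t^2,t^3$, and let $t\to\infty$ with everything else fixed. Put $\beta=2\alpha/S_k\le2$, $\varepsilon=t^{-5/4}$ and $\zeta=t^{1/8}$. For $K=2,\dots,k$, let $C^K$ certify $i$ when

- $n_i=t^2$ and $\bar\Phi(tx_i)\le\beta/K$;
- at most $K$ systems have $n_j>t$; and
- $x_j\le\delta+\varepsilon-\zeta/\sqrt{n_j}$ for every $j\ne i$.

Each $C^K$ is symmetric and monotone. If $\mu_k>\delta+\varepsilon$, the third condition bounds its error by $3\bar\Phi(\zeta)=o(1)$. Otherwise every bad system has mean below $\varepsilon$, and a bad system at look $t^2$ satisfies

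$$tx_i\le t\varepsilon+\max_jW_j(t)/t+\big(W_i(t^2)-W_i(t)\big)/t.$$

The first two terms tend to zero in probability. The last is $\mathcal N(0,1-1/t)$, independently of the decision to take $i$ beyond look $t$. A certified system is among the first $K$ taken beyond that look. Hence $\operatorname{err}(C^K)\le\beta+o(1)\le3\alpha/S_k$ for large $t$.

Now let $\mu_k=\delta+\varepsilon/2$ and let all other means be 0. Take all systems to look $t$ and System $k$ to look $t^3$. Then take the others to look $t^2$, one at a time. With probability tending to 1, the third condition holds throughout. The $(K-1)$-th of these systems meets the first two conditions of $C^K$ with probability $\beta/K$, independently over $K$.

A rule containing every $C^K$ therefore has error at least $1-e^{-\beta S_k}-o(1)=1-e^{-2\alpha}-o(1)$. This exceeds $\alpha$ for large $t$. □

For three looks and fixed $\alpha$, the best possible factor, in the worst case over the looks, thus lies between orders $\log k$ and $\log^5k$.

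#### 3.4.2 Computing the Index

By (2), $G_i(m)\le g$ exactly when the optimal stopping problem with reward

$$\mathbf 1\{t=n_i,\ y\ge x_i\}-g/R(t,y)$$

has value at most zero. Since $Y$ is Markov, this is a backward induction with $d$ stages and one real state variable, whatever the value of $k$.

To check that $\Pi_i(s)\le c$, one solves this problem with $g=c/\Psi_i(m)$ for each $m$. By (3), only the bounded interval on which $\Psi_i(m)>c$ and $kp_i(m)>c$ needs to be searched.

The constant $A$ delivered by our proof is very large ($10^{12}$ suffices). At practical problem sizes, the guaranteed cutoff is therefore more conservative than a union bound. The IP can always be run beside an existing rule, each at level $\alpha/2$, stopping when either does.

## 4 SAMPLE SIZES IN STANDARD CONFIGURATIONS

We illustrate the gain analytically under equal allocation. Suppose that all systems are at look $n$. A probe stopped at any other look has $R=1$, so $\rho\equiv n$ is optimal in (2), and

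$$G_i(m)=\frac{p_i(m)}{\mathbb E[1/R(n,Y(n))]}. \tag{10}$$

The effective number of systems is then the harmonic mean of the probe's rank. For this $\rho$, the construction in Theorem 2 is itself an equal allocation. So at these states Theorem 2 applies even to symmetric, monotone rules that are valid only for $n$ samples per system.

Fix $\alpha$ and $\delta>0$, let $k\to\infty$, and use the looks $1,\dots,\lceil9\delta^{-2}\log k\rceil$. Then $\log(1/c)=O(\log\log k)$. We consider two families from Ma and Henderson (2017):

- *Monotone increasing means* (MIM), where $\mu_j=(j-1)\delta$.
- *Random problem instances* (RPI), where the $\mu_j$ are i.i.d. $\mathcal N(0,\tau^2)$ for a fixed $\tau>0$.

Let $x_{(1)}\ge x_{(2)}$ be the two largest sample means. We say that a rule is of *union-bound type* if it stops at a common look $n$ only when $\sqrt n\,(x_{(1)}-x_{(2)}+\delta)\ge\sqrt{\log k}$. For large $k$, this includes the EP, LUCB, LUCB++ and GLR rules with their published guarantees.

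**Proposition 2** *Under equal allocation, the IP always stops after at most $(2+o(1))\delta^{-2}\log k$ samples per system. With probability tending to 1, it stops after $O(\log\log k)$ samples per system in MIM and after $O(\sqrt{\log k})$ in RPI. In both families, a rule of union-bound type stops at a look $n$ for which $(\log k)/n$ is bounded in probability.*

*Proof.* The first claim follows from (4).

Let $i$ have the largest sample mean, and let $r$ be the number of sample means within $\delta/2$ of $x_i$, including $x_i$. If $m>x_i-\delta/2$, then $\Psi_i(m)\le e^{-n\delta^2/8}$. Otherwise put $u=\sqrt n(x_i-\delta/2-m)\ge0$. The probe has rank at most $r$ with probability at least $\bar\Phi(u)$, so (10) gives

$$G_i(m)\le r\,\frac{\bar\Phi(u+\delta\sqrt n/2)}{\bar\Phi(u)}\le re^{-n\delta^2/8}.$$

The IP therefore stops by any look at which $n\ge8\delta^{-2}\log(r/c)$. It remains to bound $r$, and to show that $x_{(1)}-x_{(2)}$ is bounded in probability uniformly over the looks.

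For MIM, let $\xi_j=\sup_n|\bar X_j(n)-\mu_j|$. These variables are i.i.d. with Gaussian tails. For $l\ge1$, System $k-l$ contributes to $r$ only if $\xi_{k-l}+\xi_k\ge(l-\frac12)\delta$. So $\mathbb Er$ is bounded, and $r\le\log k$ with probability tending to 1. At every look,

$$x_{(1)}-x_{(2)}\le\max_{l\ge0}(\xi_{k-l}-l\delta)+\delta+\xi_k+\xi_{k-1},$$

which is bounded in probability.

For RPI, the sample means at look $n$ are i.i.d. $\mathcal N(0,v^2)$ with $v^2=\tau^2+1/n$. Let $b=\sqrt{2\log k}$. Then $\mathbb P(x_{(1)}>v(b+1))\le e^{-b}$.

The number of sample means above $v(b-1)$ is binomial with mean of order $e^b/b$. By Chebyshev's inequality, it is less than two with probability $O(be^{-b})$. There are $O(b^2)$ looks. So with probability tending to 1, both $x_{(1)}$ and $x_{(2)}$ lie in $[v(b-1),v(b+1)]$ at every look, and their difference is at most $2\sqrt{\tau^2+1}$.

On this event, $r$ is at most the number of sample means above $v(b-a)$, where $a=1+\delta/(2\tau)$. For large $k$, that number has mean at most $ke^{-(b-a)^2/2}\le e^{ab}$. Thus $\log r\le2ab$ at every look with probability tending to 1. □

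## 5 CONCLUSIONS

For normal outputs with known variances, one index determines the worst-case error of every symmetric, monotone stopping rule under arbitrary adaptive sampling. The approximation loses a factor polynomial in $d$, in $\log k$ and in the logarithm of the error level. Stopping on this index is optimal, up to the same factor in the error level, for all sampling rules and configurations at once. Some power of $\log k$ must be lost. This answers, at that resolution, the question of how far the stopping condition of the EP can be tightened without restricting the sampling rule.

The lower bound has a small constant and can already be used to show that a heuristic stopping rule is invalid. The upper bound needs much better constants before the IP is competitive at moderate $k$. The exact power of $\log k$ remains open, as do extensions to unknown variances and common random numbers.
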